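# Point-dependent relaxation parameters for the SOR method applied to the Poisson equation: a lower bound on the number of sweeps and a threshold for the grid size ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Successive Over-Relaxation (SOR) method is normally run with one relaxation parameter, although every grid point could have its own. We ask what this freedom is worth for the Poisson equation on the unit square. The ordering is the natural one, the ratio $\beta=\Delta x/\Delta y$ is fixed, and the parameters lie in $(0,2]$ and do not change between sweeps. The cost is the number of sweeps that guarantees a fixed reduction of the error in the energy norm, as $\Delta x\to0$. For the central second-order scheme, and for the high-order compact (HOC) scheme with $\beta<\sqrt5$, we prove that no array of parameters, however irregular, beats the rate of the optimal constant parameter to leading order. For the HOC scheme with $\beta>\sqrt5$, the gain is at most a factor $(10+\beta^2)/15$. These bounds hold for Dirichlet, Neumann and Robin conditions whenever the problem is positive definite. For Dirichlet conditions and every fixed $\beta>\sqrt5$, we construct a smooth array that beats all constant parameters for the HOC scheme by a factor independent of the mesh size.

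**keywords:** Successive over-relaxation, Local relaxation, Lower bounds, Poisson equation, High-order compact schemes, Robin boundary conditions

## 1 Introduction

Finite difference schemes for the Poisson equation lead to large sparse systems, and SOR is among the simplest iterations that solve them in $O(1/h)$ sweeps per digit, where $h$ is the mesh size. The constant in this count depends on the relaxation parameter. Young's theory [1] gives the best value for the second-order scheme, and Adams, LeVeque and Young [2] treated the nine-point scheme on square grids. Mahmoodi Darian [3] extended these calculations to unequal mesh sizes and to Neumann and Robin conditions. His formula for the HOC scheme changes form at $\beta^2=5$.

These results optimize a single number. Methods with a parameter for each grid point have also been proposed [4, 5, 6], and the case of two parameters on a red-black grid is analyzed in [1]. In one dimension the extra freedom is decisive. With $\omega_i=2i/(i+1)$, the triangular matrix inverted by SOR is the exact lower factor of the three-point matrix, and the iteration terminates within $1/h$ sweeps. Garabedian [7] related SOR to a damped wave equation, and for a vibrating string variable damping likewise beats constant damping [8], even by an arbitrary factor [9]. We know of no published sharp lower bound for general arrays of parameters in two dimensions.

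In this article we prove such a bound (Theorems 1 and 3) and construct an example that marks its limit (Theorem 2). For Dirichlet conditions, point-dependent parameters improve the leading-order rate of [3] **if and only if the scheme is the HOC scheme and $\beta^2>5$**. The lower bound concerns the worst-case error at a fixed tolerance. It is not a bound on the spectral radius. The example improves both quantities.

The main difficulty is that errors might travel to a place where they are absorbed, as they do in one dimension. We show that too many of them stay where they are. The eigenvalue density of the iteration with $\omega=2$ is infinite at a saddle point of the dispersion relation, a phenomenon found by Van Hove [10] for crystal lattices. Near that frequency, Kahan's determinant bound $\rho\ge|\omega-1|$ (see [1]) can be localized to any subrectangle. Slow numerical waves are a known obstacle in control theory [11]. Here they give a sharp constant with no regularity assumption on the parameters.

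Section 2 describes the schemes and the iteration. Section 3 proves the lower bound, and Section 4 shows which rates are attained. Section 5 treats Neumann and Robin conditions, and Section 6 collects the conclusions.

## 2 Poisson equation

We consider the Poisson equation on $[0,1]^2$, with Dirichlet conditions until Section 5. Let $h=\Delta x=1/N_x$ and $\Delta y=1/N_y$. Limits are taken as $h\to0$ with $\beta=N_y/N_x$ fixed. Since $\beta$ is rational, $\beta^2\ne5$. The letter $C$ denotes positive constants independent of $h$.

Put $(X_\pm u)_{ij}=\frac12u_{i\pm1,j}$, $X=X_-+X_+$ and $(Yu)_{ij}=\frac12(u_{i,j-1}+u_{i,j+1})$. Both schemes of [3] have the matrix
$$A=I-aX-bY-cXY,\qquad a+b+c=1, \tag{1}$$
where
$$a=\frac1{1+\beta^2},\ \ c=0\quad\text{(second-order)},\qquad a=\frac{5-\beta^2}{5(1+\beta^2)},\ \ c=\frac15\quad\text{(HOC)}.$$
In both cases $a\neq0$, $|b|<1$ and $b+c=\beta^2(a+c)>0$. We write $(u,v)$ and $\|u\|$ for the Euclidean product and norm, and $\|u\|_A^2=(Au,u)$ for the energy. In the identity
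$$A=(a+c)(I-X)+(b+c)(I-Y)-c(I-X)(I-Y),$$
the subtracted term is at most one third of the sum of the other two. Hence
$$\|u\|_A^2\asymp\sum\left(|u_{i+1,j}-u_{ij}|^2+|u_{i,j+1}-u_{ij}|^2\right)+h^2\|u\|^2. \tag{2}$$

### 2.1 Point SOR method with local parameters

Each point $\nu=(i,j)$ has a parameter
$$\omega_\nu=\frac2{1+s_\nu}\in(0,2],\qquad S=\operatorname{diag}(s_\nu)\ge0.$$
Let $e_\nu$ be the unit grid function at $\nu$, and let $\Pi_\nu$ be the $A$-orthogonal projection onto it. Updating $\nu$ multiplies the error by $I-\omega_\nu\Pi_\nu$, which is a contraction in the energy norm. The iteration matrix $T$ is the product of these factors in the natural row-wise order.

Write $A=I+L+L^*$ with $L$ strictly lower triangular. Then $T=I-M^{-1}A$, where $M=\frac12(I+S)+L$. For $\lambda=e^{2\tau}$, define
$$P(\tau)=e^{-\tau}M(\lambda-T)=\cosh\tau+S\sinh\tau+e^\tau L+e^{-\tau}L^*.$$
This matrix is singular exactly when $\lambda$ is an eigenvalue of $T$. Otherwise
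$$e^{-\tau}P^{-1}A=I-(\lambda-1)(\lambda-T)^{-1}. \tag{3}$$
Conjugation by $e^{\tau j}$ gives
$$Q=e^{-\tau j}Pe^{\tau j}=\cosh\tau+S\sinh\tau-bY-(ae^\tau+cY)X_--(ae^{-\tau}+cY)X_+.$$

Two constants govern the analysis:
$$m_0=\frac{a+c-ac}{a+c},\qquad m_1=\frac{a+c-ac}{a+c-2ac}.$$
Both equal $1$ for the second-order scheme. For the HOC scheme,
$$m_0=\frac{25+\beta^2}{30},\qquad m_1=\frac{25+\beta^2}{20+2\beta^2}.$$

When $\tau=O(h)$, we also conjugate in the $x$-direction. Let $\vartheta=a/(a+c)$ and $\tilde Q=e^{-\vartheta\tau i}Qe^{\vartheta\tau i}$. (The imaginary unit is written $\mathrm i$.) Then
$$\begin{aligned}\tilde Q={}&\cosh\tau+S\sinh\tau-bY-\big[a\cosh((1-\vartheta)\tau)+cY\cosh\vartheta\tau\big]X\\&-\big[a\sinh((1-\vartheta)\tau)-cY\sinh\vartheta\tau\big](X_--X_+).\end{aligned}$$
The last bracket is $c\vartheta\tau(I-Y)+O(h^3)$, and it commutes with $X_\pm$. Also, $1-a(1-\vartheta)^2-c\vartheta^2=m_0$. By (2), uniformly in $S$,
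$$\tilde Q=A+S\sinh\tau+\tfrac12m_0\tau^2+\mathcal R,\qquad|(\mathcal Ru,v)|\le Ch\|u\|_A\|v\|_A. \tag{4}$$

### 2.2 Constant parameter

For $S=sI$ we separate variables as in [2, 3]. Let $p=\cos(k\pi\Delta x)$ and $q=\cos(l\pi\Delta y)$ be the eigenvalues of $X$ and $Y$, and put
$$R(z)=\sqrt{a^2+c^2q^2+2acqz},\qquad\varrho_q=\frac{ae^\tau+cq}{R(\cosh\tau)}.$$
On the $y$-mode $q$, conjugation by $\varrho_q^{\,i}$ makes $Q$ diagonal in the sine basis, with entries
$$F=F_0(\cosh\tau)+s\sinh\tau,\qquad F_0(z)=z-bq-pR(z). \tag{5}$$
Note that $R(\cos\xi)=|ae^{\mathrm i\xi}+cq|>0$ for $0<\xi<\pi$.

For $(p,q)\in[-1,1]^2$, define
$$\Theta=a^2+(c^2+2abc)q^2+(acpq)^2,$$
$$z(p,q)=(b+acp^2)q+p\sqrt\Theta,\qquad\kappa(p,q)=1+\frac{acpq}{\sqrt\Theta}.$$
Since $a\ne0$ and $|b|<1$, we have $a^2+(c^2+2abc)q^2>0$, so $\kappa>0$. We need three facts.

1. Squaring the equation $F_0=0$ shows that its root is $z(p,q)$. At this root $R=\kappa\sqrt\Theta$, $F_0'=1/\kappa$ and $\partial_pz=\kappa R>0$. Also, $\partial_qz(1,1)=(b+c)/m_0>0$.
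2. We have $z(-p,-q)=-z(p,q)$, and $|z|<1$ except at $\pm(1,1)$. Indeed, $z=1$ gives $1-bq=p|a+cq|$, and the symbol $1-ap-bq-cpq$ vanishes only at $(1,1)$.
3. The value of $1/\kappa$ is $m_0$ at $\pm(1,1)$ and $m_1$ at $\pm(-1,1)$. Elsewhere it lies between them, strictly so for the HOC scheme. This holds because $\Theta/(pq)^2$ decreases strictly in $p^2$ and in $q^2$.

For fixed $h$ and $s\to0$, the eigenvalues of $T$ are therefore
$$\exp\big(\pm2\mathrm i\arccos z(p,q)-2s\kappa(p,q)+O(s^2)\big). \tag{6}$$
Each is listed twice as $p$, $q$ and the sign vary.

Let $\Lambda$ be the first eigenvalue of $-\nabla^2$, here $2\pi^2$, and put
$$m=\max(m_0,m_1),\qquad\gamma_*=\sqrt{\frac{(a+c)\Lambda}{2m-m_0}},\qquad\sigma_*=m\gamma_*. \tag{7}$$
In this notation, the optimum obtained in [3] is $\omega=2-2\sigma_*h+o(h)$, with spectral radius $1-2\gamma_*h+o(h)$.

## 3 Lower bound for arbitrary relaxation parameters

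**Theorem 1.** *Let $\bar\gamma=(m/m_1)\gamma_*$. For either scheme and every fixed $t>0$,*
$$\liminf_{h\to0}\ \inf_{0<\omega_\nu\le2}\ \big\|T^{\lfloor t/h\rfloor}\big\|_A\ \ge\ e^{-2\bar\gamma t}.$$
*For the second-order scheme, and for the HOC scheme with $\beta^2<5$, we have $\bar\gamma=\gamma_*$. For the HOC scheme with $\beta^2>5$, we have $\bar\gamma=\frac{10+\beta^2}{15}\gamma_*$.*

Thus reducing every error by a fixed factor $\mathrm{tol}<1$ takes at least $(1-o(1))\log(1/\mathrm{tol})/(2\bar\gamma h)$ sweeps.

Suppose that the theorem fails. Since $\|T\|_A\le1$, submultiplicativity gives a number $\gamma>\bar\gamma$ and a sequence of grids and parameters with
$$\|T^k\|_A\le Ce^{-2\gamma hk}\qquad\text{for all }k\ge0. \tag{8}$$
We record the parameters in the measures
$$\mu_h=\frac{\Delta x\,\Delta y}{h}\sum_{i,j} s_{ij}\,\delta_{(x_i,y_j)}$$
on the open square. Smooth errors will bound these measures from above, and oscillatory errors will bound them from below.

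### 3.1 Smooth errors

**Lemma 1.** *Let $\phi>0$ be the first eigenfunction of $-\nabla^2$, with $\int\phi^2=1$. If (8) holds and $0<g<\gamma$, then*
$$\limsup_{h\to0}\ 2g\int\phi^2\,d\mu_h\le(a+c)\Lambda+m_0g^2.$$

*Proof.* Let $-gh\le\tau\le0$. The Neumann series and (8) give $\|(\lambda-T)^{-1}\|_A\le C/h$. By (3), $\|A^{1/2}P^{-1}A^{1/2}\|\le C$. Multiplication by $e^{\pm\tau(j+\vartheta i)}$ is bounded in the norm (2), so $\|A^{1/2}\tilde Q^{-1}A^{1/2}\|\le C$ as well.

By (4), the symmetric matrix $A+S\sinh\tau+\frac12m_0\tau^2$ is therefore invertible on the whole interval when $h$ is small. It is positive definite at $\tau=0$, hence also at $\tau=-gh$. Test it on $\phi$ and use $(A\phi,\phi)=\frac12h^2((a+c)\Lambda+o(1))\|\phi\|^2$. ∎

The measures $\mu_h$ are thus bounded on compact subsets of the open square. We pass to a subsequence along which they converge vaguely to a measure $\mu$.

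### 3.2 Oscillatory errors

**Lemma 2.** *If (8) holds, then $\mu(B)\ge m_1\gamma|B|$ for every closed axis-parallel rectangle $B$ in the open square with $\mu(\partial B)=0$.*

*Proof.* In this proof, all products, adjoints and norms refer to the energy. The trace norm is $\|\cdot\|_1$ and the Hilbert–Schmidt norm is $\|\cdot\|_2$. We use von Neumann's inequality [12]: for a contraction $V$ and a polynomial $\varphi$, $\|\varphi(V)\|\le\max_{|\lambda|=1}|\varphi(\lambda)|$.

**Step 1: four colors.** Following Adams and Jordan [13], let $\theta_\nu=i+2j$, and give $\nu$ the color $\theta_\nu\bmod4$. Let $\hat T$ be the sweep that updates the colors $0,1,2,3$ in turn. If $\nu'$ is a later neighbor of $\nu$ in the natural order, then $\theta_{\nu'}-\theta_\nu\in\{1,2,3\}$. In particular, the vectors $e_\nu$ of one color are orthonormal.

Label the update of $\nu$ in sweep number $k'$ of $\hat T$ by $k'-\lfloor\theta_\nu/4\rfloor$. Sort the updates by label, and then by natural order. This preserves the order of any two updates at equal or neighboring points, and all other updates commute. Hence $\hat T^{k+k_0}=W_2T^kW_1$, where $W_1,W_2$ are contractions and $k_0=O(1/h)$. So $\hat T$ also satisfies (8).

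The matrices $P(\tau)$ of the two orderings are conjugate by the diagonal matrix $e^{2\tau\lfloor\theta_\nu/4\rfloor}$. Thus (6) applies to both.

**Step 2: three kinds of points.** Let $B$ contain $n_B\asymp h^{-2}$ grid points, and put $\bar\sigma=\mu(B)/|B|$. Then
$$\sum_{\nu\in B}s_\nu=(\bar\sigma+o(1))\,hn_B.$$
The points within a fixed number of steps of $\partial B$ contribute $o(hn_B)$, because $\mu(\partial B)=0$.

Along a subsequence, the quantities $(hn_B)^{-1}\sum_{\nu\in B,\ s_\nu\le\delta}s_\nu$ converge for each $\delta=1,\frac12,\frac13,\dots$. Their limits decrease to some value as $\delta\to0$. Choose $\delta_h\to0$ so slowly that the quantity with $\delta=\delta_h$ tends to this value. Given $\eta>0$, we can then fix $\delta>0$ such that, for small $h$,
$$\sum_{\nu\in B,\ \delta_h<s_\nu\le\delta}s_\nu\le\eta hn_B. \tag{9}$$

Call a point of $B$ *weak* if $s_\nu\le\delta_h$, and *medium* if $\delta_h<s_\nu\le\delta$. The other points of $B$, together with the outside neighbors of $B$, are *exceptional*. There are at most $C_\eta/h$ exceptional points.

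Let $\mathcal H$ be the space of grid functions supported in $B$. Let $V$ be the four-color sweep on $\mathcal H$ with parameters $\omega'_\nu=\omega_\nu$ at weak points and $\omega'_\nu=2$ at the other points of $B$. Outside $B$ we set $\omega'_\nu=0$. Let $U$ be the same sweep with parameter $2$ throughout $B$. Then $U$ is unitary and $\|V-U\|=O(\delta_h)$.

Denote by $U_\nu$ and $V_\nu$ the parts of these sweeps that precede the color of $\nu$, and put $\tilde e_\nu=U_\nu^*e_\nu$.

**Step 3: a weighted determinant identity.** Since $I-\omega\Pi=(I-2\Pi)(I-(2-\omega)\Pi)$ for a projection $\Pi$,
$$V=U(I-\Gamma_3)(I-\Gamma_2)(I-\Gamma_1)(I-\Gamma_0),\qquad\Gamma_r=\sum_{\nu\text{ weak, of color }r}(2-\omega_\nu)\,\tilde e_\nu\tilde e_\nu^*.$$
Let $\Gamma=\sum\Gamma_r$ and $E=(\max s_\nu)\sum s_\nu$, with the maximum and the sum taken over weak points. Any product of two of the $\Gamma_r$ has trace norm $O(E)$. Hence, for fixed $k\ge1$,
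$$\operatorname{tr}\big(V^k-(V^*)^{-k}\big)=-2k\operatorname{tr}(U^k\Gamma)+O(E).$$

Write the eigenvalues of $V$ as $\lambda_le^{-\alpha_l}$, with $|\lambda_l|=1$ and $0\le\alpha_l=O(\max s_\nu)$. Taking determinants gives $\sum\alpha_l=\operatorname{tr}\Gamma+O(E)$. The trace above equals $-2\sum\lambda_l^k\sinh k\alpha_l$. So $\sum\lambda_l^k\alpha_l=\operatorname{tr}(U^k\Gamma)+O(E)$ for $k\ge0$, and by complex conjugation also for $k<0$. For any fixed trigonometric polynomial $G$, it follows that
$$\sum_lG(\lambda_l)\alpha_l=2\sum_{\nu\text{ weak}}s_\nu\,\big(G(U)\tilde e_\nu,\tilde e_\nu\big)+O(E). \tag{10}$$

The operator $U_\nu UU_\nu^*$ is the sweep that starts with the color of $\nu$. It spreads supports by at most four steps, and it looks the same from every point away from $\partial B$. Hence $(G(U)\tilde e_\nu,\tilde e_\nu)$ has one value $d_1$, independent of $h$, at all points more than a fixed number of steps from $\partial B$. Put also $d_0=\lim n_B^{-1}\operatorname{tr}G(U)$.

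We compute $d_0$ from (6), applied to the rectangle $B$. For $d_1$, we use (10) with a constant $s\to0$ and fixed $h$, compare the terms of first order with (6), and then let $h\to0$. The result is
$$d_0=\iint G^\circ(z(p,q))\,d\varpi,\qquad d_1=\iint G^\circ(z(p,q))\,\kappa(p,q)\,d\varpi, \tag{11}$$
where
$$G^\circ(\cos\xi)=\frac{G(e^{2\mathrm i\xi})+G(e^{-2\mathrm i\xi})}2,\qquad d\varpi=\frac{dp\,dq}{\pi^2\sqrt{(1-p^2)(1-q^2)}}.$$

**Step 4: a filter at the saddle point.** Let $z_*=z(-1,1)$. For small $w>0$, let $\mathcal A_w$ be the arc of the unit circle with center $e^{2\mathrm i\arccos z_*}$ and half-length $w$. Choose a polynomial $\varphi$ such that, on the unit circle,
$$|\varphi|\le1,\qquad|\varphi|\ge\tfrac12\text{ on }\mathcal A_{w/2},\qquad|\varphi|\le w\text{ outside }\mathcal A_w.$$
Take $G=|\varphi|^2$. The Appendix shows that
$$d_0/w\to\infty,\qquad d_1/d_0\to1/m_1\qquad\text{as }w\to0. \tag{12}$$

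Fix $w$ and any $t>0$, and let $n=\lfloor t/h\rfloor$. Since $\|V-U\|\to0$, both $\|\varphi(V)\|_2^2$ and $\sum G(\lambda_l)$ equal $(d_0+o(1))n_B$. By (10), $\sum G(\lambda_l)\alpha_l\le(2\bar\sigma d_1+o(1))hn_B$.

The squared Hilbert–Schmidt norm of a matrix is at least the sum of the squared moduli of its eigenvalues. With Jensen's inequality, this gives
$$\|V^n\varphi(V)\|_2^2\ge\sum_lG(\lambda_l)e^{-2n\alpha_l}-o(n_B)\ge\big(d_0e^{-4t\bar\sigma d_1/d_0}-o(1)\big)n_B. \tag{13}$$

**Step 5: comparison with the true iteration.** Consider $\mathcal E=(\hat T^n-V^n)\varphi(V)$ as a map from $\mathcal H$ to all grid functions. Its norm is at most $2$. By telescoping, it is the sum over $\nu$ and $0\le k<n$ of the terms
$$(\omega'_\nu-\omega_\nu)\,Z_{\nu k}\,\Pi_\nu V_\nu V^k\varphi(V), \tag{14}$$
where $Z_{\nu k}$ is the product of the later updates in $\hat T^n$. Only medium and exceptional points contribute.

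Let $\mathcal E_1$ be the contribution of the medium points. It is obtained by running the true updates from zero and adding a source at each medium point. Such an update changes only the component $u$ along $e_\nu$, which becomes $(1-\omega_\nu)u+(2-\omega_\nu)v$ if the source is $v$. The Cauchy–Schwarz inequality gives
$$|(1-\omega_\nu)u+(2-\omega_\nu)v|^2\le|u|^2+s_\nu|v|^2,$$
because $(1-\omega_\nu)^2+(2-\omega_\nu)^2/s_\nu=1$. Sum over the updates and over an orthonormal basis of $\mathcal H$. Since $V^k$ is a contraction commuting with $\varphi(V)$, (9) yields
$$\|\mathcal E_1\|_2^2\le n\sum_{\nu\text{ medium}}s_\nu\|\varphi(V)^*V_\nu^*e_\nu\|^2\le(t\eta d_1+o(1))n_B.$$

For the exceptional points we use sampling in time. Let $J=\lfloor1/w\rfloor$. The map $\lambda\mapsto\lambda^J$ is injective on $\mathcal A_w$. By the Weierstrass theorem, for $0\le r<J$ there is a trigonometric polynomial $\chi_r$ with $|\chi_r|\le2$ on the circle and $|\lambda^r-\chi_r(\lambda^J)|\le w$ on $\mathcal A_w$. Hence
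$$\big|(\lambda^r-\chi_r(\lambda^J))\varphi(\lambda)\big|\le3w\qquad\text{for }|\lambda|=1.$$

Let $K_0$ bound the degrees of the $\chi_r$. In each exceptional term (14) with $k=k'J+r\ge K_0J$, replace $V^k$ by $V^{k'J}\chi_r(V^J)$, which is a polynomial in $V^J$. By von Neumann's inequality, the term changes by an operator of rank at most one and norm at most $6w$. After this replacement, the terms belonging to one point $\nu$ involve at most $n/J+K_0J+K_0+1$ different functionals $e_\nu^*V_\nu V^k\varphi(V)$. Therefore $\mathcal E=\mathcal E_1+\mathcal E_2+\mathcal E_3$, where for small $h$
$$\operatorname{rank}\mathcal E_2\le C_{\eta,t}\,wn_B,\qquad\|\mathcal E_3\|_1\le C_{\eta,t}\,wn_B.$$
The constant $C_{\eta,t}$ does not depend on $w$.

Let $\Pi$ be the orthogonal projection onto $\ker\mathcal E_2$. Then $\|\mathcal E(I-\Pi)\|_2^2\le4\operatorname{rank}\mathcal E_2$, and
$$\|\mathcal E\Pi\|_2^2=\operatorname{tr}\big((\mathcal E\Pi)^*(\mathcal E_1+\mathcal E_3)\Pi\big)\le\tfrac12\|\mathcal E\Pi\|_2^2+\tfrac12\|\mathcal E_1\|_2^2+2\|\mathcal E_3\|_1.$$
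Consequently,
$$\|\mathcal E\|_2^2\le\big(t\eta d_1+8C_{\eta,t}w+o(1)\big)n_B. \tag{15}$$

**Step 6: the limits.** We have $\|\hat T^n\|\,\|\varphi(V)\|_2\ge\|V^n\varphi(V)\|_2-\|\mathcal E\|_2$. Divide by $\sqrt{d_0n_B}$ and let $h\to0$. By (8), (13) and (15),
$$Ce^{-2\gamma t}\ge e^{-2t\bar\sigma d_1/d_0}-\left(t\eta\frac{d_1}{d_0}+8C_{\eta,t}\frac w{d_0}\right)^{1/2}.$$
Let $w\to0$, using (12), and then let $\eta\to0$. We obtain $Ce^{-2\gamma t}\ge e^{-2t\bar\sigma/m_1}$ for every $t>0$, with $C$ independent of $t$. Hence $\bar\sigma\ge m_1\gamma$. ∎

### 3.3 Proof of Theorem 1

All but countably many horizontal and vertical lines have $\mu$-measure zero. Lemma 2 therefore gives $\int\phi^2d\mu\ge m_1\gamma$. Since $\gamma>\gamma_*$, we may take $g=\gamma_*$ in Lemma 1. By (7),
$$2\gamma_*m_1\gamma\le(a+c)\Lambda+m_0\gamma_*^2=2m\gamma_*^2.$$
Thus $\gamma\le\bar\gamma$, a contradiction. ∎

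## 4 Attainable rates

For the HOC scheme with $\beta^2>5$ we have $m_1<m_0$. The oscillatory errors of Lemma 2 then have damping to spare, and a variable parameter can use it. Put
$$f(x,y)=f_1(x)+f_1(y),\qquad f_1(x)=4\cos^4\pi x-\tfrac12=1+2\cos2\pi x+\tfrac12\cos4\pi x.$$

**Theorem 2.** *Assume Dirichlet conditions.*

*(a) For either scheme, let $s_\nu=\sigma_*h$. Then (8) holds for each $0<\gamma<\gamma_*$ and all small $h$.*

*(b) For the HOC scheme with $\beta^2>5$, let $\varepsilon>0$ be fixed and sufficiently small, depending on $\beta$, and let*
$$\omega_{ij}=\frac2{1+\sigma_*h\left(1-\frac23\varepsilon^2+\varepsilon f(x_i,y_j)\right)}.$$
*Then (8) holds with $\gamma=(1+\varepsilon^2/3)\gamma_*$ for all small $h$. In particular, $\rho(T)\le e^{-2\gamma h}$. Every constant parameter in $(0,2]$ has $\rho(T)\ge1-2\gamma_*h-o(h)$.*

Part (a) restates the rate of [2, 3] in the norm of Theorem 1, and shows that the exponent there is sharp whenever $\bar\gamma=\gamma_*$. We prove both parts together, taking $\varepsilon=0$ in part (a). Write
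$$Q=Q_0+\varepsilon\sigma_*h\sinh\tau\,f,$$
where $Q_0$ has the constant parameter $s=\sigma_0h$ with $\sigma_0=\sigma_*(1-\frac23\varepsilon^2)$.

### 4.1 Reduction to a resolvent estimate

Let $\tau=-gh+\mathrm i\xi$, with $0\le g\le\gamma$ and $|\xi|\le\pi/2$, and put $\ell=h+|\tau|$. It suffices to prove
$$\|Q(\tau)^{-1}\|\le\frac C{h\ell}. \tag{16}$$

Indeed, $P^{-1}$ then obeys the same bound. We have $P=A\cosh\tau+(S+L-L^*)\sinh\tau$ and $\|(L-L^*)u\|\le C\|u\|_A$. So for a large constant $C_1$, the matrix $P_1=P+C_1\ell^2$ satisfies
$$\operatorname{Re}(P_1u,u)\ge\tfrac12\|u\|_A^2+\ell^2\|u\|^2.$$
The identity $P^{-1}=P_1^{-1}+C_1\ell^2P_1^{-2}+C_1^2\ell^4P_1^{-1}P^{-1}P_1^{-1}$ now gives
$$\|A^{1/2}P^{-1}A^{1/2}\|\le C+C\ell^2\|P^{-1}\|\le C\ell/h.$$
Put $r=e^{-2\gamma h}$. It follows that $\rho(T)<r$ and, by (3), that $\|(\lambda-T)^{-1}\|_A\le C/h$ on $|\lambda|=r$.

We finish as in the usual proof of the Gearhart–Prüss theorem. By Parseval's identity, the mean of $\|(\lambda-T)^{-1}u\|_A^2$ over $|\lambda|=1/r$ is at most $C\|u\|_A^2/h$. The resolvent identity transfers this bound to $|\lambda|=r$. Hence
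$$\sum_{k\ge0}r^{-2k}\|T^ku\|_A^2\le C\|u\|_A^2/h.$$
Since $\|T^ku\|_A$ is nonincreasing, keeping the $\lfloor1/h\rfloor$ terms that precede a given index proves (8).

By complex conjugation we may assume $\xi\ge0$. We divide this range at $Kh$ and $\delta$. The constants $K\ge8$ and $\delta>0$ are chosen first, then $\varepsilon$ is taken small, and finally $h$.

Fix $q_0\in(0,1)$ with $a+cq_0>0$, and put $\psi=|\cos\xi-z(p,q)|$. On each of the sets $\{q\ge q_0\}$ and $\{\xi\ge\delta\}$, the function $R(\cos\xi)$ is bounded away from zero. There $|\varrho_q|=1+O(h)$, so the conjugation in Section 2.2 has bounded condition number. The root of $F_0$ is unique and simple, and Taylor expansion of (5) gives
$$|F|\ge\psi/C-Ch^2,\qquad\operatorname{Im}F=h\sin\xi\,\big(\sigma_0-g/\kappa+O(\psi+h)\big). \tag{17}$$
On $\{q\ge q_0\}$ the constants do not depend on $\delta$.

### 4.2 High frequencies: $\xi\ge\delta$

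In part (a), $\sigma_0-g/\kappa\ge m(\gamma_*-\gamma)>0$.

In part (b), if $\psi$ is small, then $(p,q)$ stays away from $\pm(1,1)$. So $m_0-1/\kappa$ is bounded below by a positive number depending on $\delta$. Since $\sigma_0-m_0\gamma=-\sigma_*\varepsilon^2$, the quantity $\sigma_0-g/\kappa$ again has a positive lower bound, uniformly for small $\varepsilon$.

In both cases (17) gives $\|Q_0^{-1}\|\le C_\delta/h$. The perturbation has norm $O(\varepsilon h)$, and (16) follows for small $\varepsilon$.

### 4.3 Intermediate frequencies: $Kh\le\xi\le\delta$

Let $W$ multiply the $y$-mode $q$ by $\varrho_{\max(q,q_0)}^{\,i}$. For $q\ge q_0$, the matrix $W^{-1}Q_0W$ is diagonal with entries $F$. Its blocks with $q<q_0$ differ from those of $A$ by $O(\delta)$, so they have bounded inverses. In part (a), (17) gives $|F|\ge h\xi/C$, which proves (16).

In part (b), we first claim that $W^{-1}fW=f+O(\delta)$ in norm. The matrix $W$ commutes with $f_1(x)$. The matrix $f_1(y)$ couples only modes with $|l-l'|\le4$, for which $|q-q'|\le Ch$. Since $\varrho_q=1$ at $\tau=0$, we have $\partial_q\log\varrho_q=O(\delta)$ for $q\ge q_0$. Thus each coupling is multiplied by $1+O(\delta)$, as claimed.

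Suppose now that $\|v\|=1$ and $\|W^{-1}QWv\|\le\varepsilon^2h\xi$. Then $\|W^{-1}Q_0Wv\|\le C\varepsilon h\xi$. The part of $v$ with $q<q_0$ has norm $O(\varepsilon h\xi)$. Regarding $\psi$ as a diagonal matrix in the sine basis, we get from (17)
$$\|\psi v\|\le C(\varepsilon+1/K)h\xi. \tag{18}$$
Since $\sigma_0-g/\kappa\ge-\sigma_*\varepsilon^2$, (17) and (18) also give
$$\operatorname{Im}(W^{-1}QWv,v)\ge\sigma_*h\sin\xi\,\big(\varepsilon(fv,v)-\varepsilon^2-C\varepsilon\delta-Ch\big).$$
Therefore
$$(fv,v)\le C(\varepsilon+\delta+h/\varepsilon). \tag{19}$$

Let $\Sigma$ be the set of modes $(k,l)$ with $\psi\le\eta h\xi$, where $\eta\le1$ will be fixed shortly. For small $\delta$, these modes have $(p,q)$ near $(1,1)$, where both derivatives of $z$ are positive. They also satisfy $1-z\ge\xi^2/4$. Hence $\max(k,l)\ge c_0\xi/h$ on $\Sigma$, for a constant $c_0>0$. The sets
$$\Sigma_x=\Sigma\cap\{k<c_0\xi/h\},\qquad\Sigma_y=\Sigma\cap\{l<c_0\xi/h\}$$
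are therefore disjoint.

If $(k,l)$ and $(k',l)$ are distinct modes in $\Sigma$, then $h^2|k^2-k'^2|\le C\eta h\xi$, so $k+k'\le C\eta\xi/h$. Fix $\eta$ so small that both modes must lie in $\Sigma_x$, and so that the same holds in the $y$-direction. Take $K>2/c_0$. On $\Sigma$, the diagonal entries of $f_1(x)-1$ vanish unless $k\le2$. Thus all entries of $f_1(x)-1$ between modes of $\Sigma$ lie within $\Sigma_x$, and those of $f_1(y)-1$ lie within $\Sigma_y$.

Since $f_1-1\ge-\frac32$, every $u$ composed of modes in $\Sigma$ satisfies
$$(fu,u)\ge2\|u\|^2-\tfrac32\big(\|u_{\Sigma_x}\|^2+\|u_{\Sigma_y}\|^2\big)\ge\tfrac12\|u\|^2.$$
By (18), $(fv,v)\ge\frac12-C(\varepsilon+1/K)/\eta$. This contradicts (19) when $K$ is large and $\delta$, $\varepsilon$, $h/\varepsilon$ are small. So no such $v$ exists, and (16) holds.

### 4.4 Low frequencies: $\xi\le Kh$

If (16) fails here, there is a sequence of grids and unit vectors with $\|\tilde Qv\|=o(h^2)$ and $\tau/(\gamma_*h)\to\zeta$. We have $\operatorname{Re}\zeta\ge-\gamma/\gamma_*$, and $|\zeta|$ is bounded independently of $\varepsilon$.

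By (4), $\|v\|_A=O(h)$. The bilinear interpolants of $v$, normalized in $L^2$, are thus bounded in $H_0^1$. By compactness and (4), a subsequence converges to a nonzero solution of
$$-(a+c)\nabla^2v+\gamma_*^2\left[m_0\zeta^2+2m\zeta\left(1-\tfrac23\varepsilon^2+\varepsilon f\right)\right]v=0. \tag{20}$$

In part (a), this gives $m_0\zeta^2+2m\zeta+(2m-m_0)\Lambda'/\Lambda=0$ for an eigenvalue $\Lambda'\ge\Lambda$. Since $m\ge m_0$, all roots have real part at most $-1$. This is a contradiction.

In part (b), $m=m_0$ and $m_0\gamma_*^2=2\pi^2(a+c)$. Let $E_k(\chi)$ be the Dirichlet eigenvalues of $-\frac1{2\pi^2}\frac{d^2}{dx^2}+\chi f_1$. They are simple and analytic for small complex $\chi$. Since $f_1\sin\pi x=\frac34\sin3\pi x+\frac14\sin5\pi x$, perturbation theory gives
$$E_1=\tfrac12-\left(\frac{9/16}4+\frac{1/16}{12}\right)\chi^2+O(\chi^3)=\tfrac12-\tfrac7{48}\chi^2+O(\chi^3),$$
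$$E_2=2+\tfrac34\chi+O(\chi^2),\qquad E_k=\tfrac12k^2+\chi+O(\chi^2)\quad(k\ge3).$$
Separating variables in (20), we find $k,l\ge1$ with
$$\zeta^2+2\left(1-\tfrac23\varepsilon^2\right)\zeta+E_k(2\varepsilon\zeta)+E_l(2\varepsilon\zeta)=0.$$
Only finitely many pairs can occur, because $\zeta$ is bounded. If $(k,l)\ne(1,1)$, the roots at $\varepsilon=0$ are simple and non-real, and the expansions give $\operatorname{Re}\zeta\le-1-\frac34\varepsilon+O(\varepsilon^2)$.

For $(k,l)=(1,1)$, the equation is
$$\left(1-\tfrac76\varepsilon^2\right)\zeta^2+2\left(1-\tfrac23\varepsilon^2\right)\zeta+1+O(\varepsilon^3)=0.$$
It gives $(\zeta+1)^2=-\varepsilon^2/6+O(\varepsilon^3)$, so $\zeta$ is non-real. The remainder is analytic in $\zeta$ and real on the real axis. Taking imaginary parts and dividing by $\operatorname{Im}\zeta$, we obtain
$$\operatorname{Re}\zeta=-1-\tfrac12\varepsilon^2+O(\varepsilon^3).$$
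Both cases contradict $\operatorname{Re}\zeta\ge-1-\varepsilon^2/3$. This proves (16).

It remains to check the claim about constant parameters in part (b). For the first mode, and for $\tau=\gamma_*h\zeta$ with bounded $\zeta$, (5) reads
$$F=\tfrac12m_0\gamma_*^2h^2\big(\zeta^2+1+o(1)\big)+s\sinh\tau.$$
If $s/h$ converges along a subsequence, the limiting quadratic has roots with product $1$, and Hurwitz's theorem gives a zero of $F$ with $|\zeta|\le1+o(1)$. If $s/h\to\infty$, then $F$ changes sign on $-1\le\zeta\le0$. In either case $\rho(T)\ge1-2\gamma_*h-o(h)$. ∎

## 5 Neumann and Robin boundary conditions

Now let each side carry either a Dirichlet condition or a condition $\partial_nu+ru=0$, with a fixed real constant $r$ for that side. We discretize it by a central difference and eliminate the ghost values before iterating. On the left edge, for example, $(Xu)_{0j}=u_{1j}-r\Delta x\,u_{0j}$. The scheme is still (1), and it is self-adjoint for the product $(u,v)$ with trapezoidal weights.

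**Theorem 3.** *Suppose that the first eigenvalue $\Lambda$ of $-\nabla^2$ with these conditions is positive. Then Theorem 1 holds with this value of $\Lambda$ in (7).*

*Proof.* Write $X=X_-+X_0+X_+$ and $Y=Y'+Y_0$, where $X_0$ and $Y_0$ are the diagonal parts. They are $O(h)$ and are supported on the boundary. The diagonal of $A$ is $D=I+O(h)$. Summation by parts, the discrete trace inequality and $\Lambda>0$ give (2) for small $h$, together with
$$|X_0|,\ |Y_0|,\ |I-X|,\ |I-Y|\ \le\ CA.$$

The updates are still $I-\omega_\nu\Pi_\nu$, and (3) holds with $M=\frac12D(I+S)+L$. The conjugations of Section 2.1 now give
$$\begin{aligned}\tilde Q={}&A+D(\cosh\tau-1)+DS\sinh\tau\\&-\big[(a+cY_0)(\cosh((1-\vartheta)\tau)-1)+cY'(\cosh\vartheta\tau-1)\big](X_-+X_+)\\&-\big[(a+cY_0)\sinh((1-\vartheta)\tau)-cY'\sinh\vartheta\tau\big](X_--X_+).\end{aligned}$$
The last bracket equals $\tau\big(c\vartheta(I-Y)+cY_0\big)+O(h^3)$, and both $Y$ and $Y_0$ commute with $X_\pm$. Hence (4) holds with $DS$ in place of $S$.

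Lemma 1 follows as before. Here $\mu_h$ is formed from the interior points, and the nonnegative boundary terms of $(DS\phi,\phi)$ are discarded. Lemma 2 uses only the interior stencil and the contractivity of the updates, so it is unchanged. Section 3.3 completes the proof. ∎

## 6 Conclusions

We have bounded the benefit of point-dependent parameters in $(0,2]$ for the naturally ordered point SOR method, at a fixed tolerance in the energy norm and as $h\to0$. Table 1 summarizes the results. The gain is the factor by which the exponent in (8) can exceed $\gamma_*$.

**Table 1.** Rates and possible gains.

| Scheme | $\gamma_*^2$ | Upper bound on the gain (any conditions with $\Lambda>0$) | Supremum of the gain (Dirichlet) |
|---|---|---|---|
| Second-order | $\dfrac{\Lambda}{1+\beta^2}$ | $1$ | $1$ |
| HOC, $\beta^2<5$ | $\dfrac{36\Lambda(10+\beta^2)}{(1+\beta^2)(25+\beta^2)(20-\beta^2)}$ | $1$ | $1$ |
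| HOC, $\beta^2>5$ | $\dfrac{36\Lambda}{(1+\beta^2)(25+\beta^2)}$ | $\dfrac{10+\beta^2}{15}$ | greater than $1$ |

On the square grid with Dirichlet conditions, the classical rates per sweep, $2\pi h$ for the second-order scheme and about $1.79\pi h$ for the HOC scheme, cannot be improved in this sense. For the HOC scheme at the ratio $\beta=3$ tested in [3], the best gain lies in $(1,19/15]$. We have not determined its exact value. We also leave open whether the lower bound holds for the spectral radius, where the number of sweeps tends to infinity before the grid is refined.

## Appendix. Eigenvalue density near the saddle point

Here we prove (12). The function $G^\circ$ is even and lies in $[0,1]$. It is at least $1/8$ on an interval of length comparable to $w$ about $z_*$. It is at most $w^2$ outside intervals of length $O(w)$ about $\pm z_*$. By the symmetry $(p,q)\to(-p,-q)$, it suffices to study (11) near $z_*$.

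Use $(z,q)$ as coordinates. Since $\partial_pz=\kappa R$,
$$d\varpi=\frac{dz\,dq}{\pi^2\kappa\sqrt{(1-q^2)H_z(q)}},\qquad H_z(q)=a^2+c^2q^2+2acqz-(z-bq)^2,$$
on the set where $H_z(q)=R^2(1-p^2)$ is positive. We have $z_*=2(b+ac)-1$ and $b+ac=(1-a)(1-c)\in(0,1)$. Direct substitution gives
$$H_{z_*}(1)=0,\qquad H_{z_*}(-1)=-4(b+ac)z_*,$$
$$H'_{z_*}(1)=\begin{cases}-2ab&\text{(second-order)},\\-\frac2{25}(1-a)(3+7a)&\text{(HOC)}.\end{cases}$$
The derivative is negative in both cases, since $-\frac15<a<1$ for the HOC scheme.

At $z=z_*$, the density is therefore comparable to $1/(1-q)$ near $q=1$. By Fatou's lemma, its integral over $q$ tends to infinity as $z\to z_*$. Hence $d_0/w\to\infty$.

Now remove a small neighborhood of $q=1$, and also one of $q=-1$ if $z_*=0$. The polynomial $H_{z_*}$ has degree at most two and a simple root at $1$. So $(1-q^2)H_{z_*}(q)$ has only simple zeros on the remaining interval. The integral of the density over that interval stays bounded for $z$ near $z_*$, and it contributes $O(w)=o(d_0)$ to both integrals in (11).

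On the removed part, $(p,q)$ is close to $(-1,1)$ or $(1,-1)$, where $\kappa=1/m_1$. Since the neighborhoods can be taken arbitrarily small, $d_1/d_0\to1/m_1$. ∎
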